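# Metered Differentially Private Data Acquisition: Buying a Classifier at Logarithmic Total Privacy Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer who trains a classifier on data from privacy-sensitive sellers must pay for the sum of their privacy losses. If privacy levels are set without looking at the data, this sum grows like $1/\alpha$ for error $\alpha$, however the levels are personalized. Data-dependent levels can be lower, but the resulting payments may leak. We study *metered* contracts, in which a seller's loss, measured against deleting her record, is bounded by a function of that record and the published output. Payments to other sellers then reveal nothing more about her.

For every class learnable under pure differential privacy, we give a truthful online mechanism whose total loss on separable data is logarithmic in $1/\alpha$. For margin $\rho$, the optimal total loss is $\Theta(\rho^{-2}\log(1/\alpha))$. With noise rate $\nu$, our bound has the linear factor $1+\nu/\alpha$ in place of $1/\alpha$, and we prove nearly matching lower bounds. In a market of $m$ sellers with separable data, the optimal sum of test error and payments is $\tilde\Theta(m^{-1/2})$ with metering and $\tilde\Theta(m^{-1/3})$ without it.

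## I. Introduction

Consider a hospital that pays patients for permission to train a diagnostic model on their records. In the standard model of such a market [2], [3], a patient with privacy sensitivity $c_i$ who suffers privacy loss $\epsilon_i$ must be paid at least $c_i\epsilon_i$. The price of the model is therefore governed by the *total* loss $\sum_i\epsilon_i$.

Anjarlekar, Etesami and Srikant [1] brought this market to classification, with a buyer who minimizes test error plus payments. They first let privacy levels and payments depend on the dataset, and observe that such payments can expose one seller's data to another. They then turn to contracts that ignore the data, and bound a proxy for the buyer's objective by $O(m^{-1/4})$. This leaves two questions. How cheaply can a classifier be bought? And how much must be given up to keep the payments from leaking?

We show that leak-free payments can depend on the data, and that this can reduce the total loss exponentially. A record that the model already handles well need have almost no effect on training. Its owner can verify this from what has been published, and can be paid accordingly. Every seller also keeps a worst-case differential privacy guarantee.

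### A. Contributions and Organization

Let $\nu$ bound the error of the best concept and let $\alpha$ be the allowed excess error. Throughout,
$$s=\nu+\alpha,\qquad \kappa=s/\alpha .$$
We call a contract *flat* if its privacy levels do not depend on the data or the output.

- **A mechanism for every class.** For a class of representation dimension $R$, we achieve total loss $O(R\,\kappa\log(2\kappa)\log(1/s))$, with no assumption on the type of noise (Theorem IV.1). The mechanism posts one price and pays each seller on arrival.
- **Lower bounds.** For large-margin classifiers, this bound is optimal up to a constant whenever $\nu=O(\alpha)$. For small noise and polynomially many sellers, it is optimal up to the factor $\log(2\kappa)$. The factor $\kappa$ is needed even if payments may leak (Theorem IV.3).
- **The buyer's objective.** We determine the optimal test error plus payments on separable data, up to logarithms, for both kinds of contract (Theorem IV.5).
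- **Extensions.** The upper bound carries over to convex losses, including the logistic loss. For separable data we also give a polynomial-time version that outputs a linear classifier.

For margin $\rho$, the results are as follows.

| | Flat | Metered |
|---|---|---|
| Total loss, separable data | $\tilde\Theta(\rho^{-2}/\alpha)$ | $\Theta(\rho^{-2}\log(1/\alpha))$ |
| Total loss, noisy data, in the regime of Theorem IV.3(d) | $\tilde\Theta(\rho^{-2}/\alpha)$ | $(\rho^{-2}/\alpha)\cdot s\log(1/s)$, up to $O(\log 2\kappa)$ |
| Test error plus payments, separable data | $\tilde\Theta(m^{-1/3})$ | $\tilde\Theta(m^{-1/2})$ |

Thus metering multiplies the price of a classifier by roughly the binary entropy of its target error rate.

Section II defines metered learning and Section III defines the market. Section IV gives the mechanism and the lower bounds, and Section V gives the extensions. Section VI concludes. The proofs are collected in Section VII.

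### B. Related Work

**Markets for Private Data:** Ghosh and Roth [2] introduced auctions with costs linear in the privacy level, and Fallah et al. [3] designed Bayesian mechanisms for mean estimation. For fixed heterogeneous levels, optimal mean estimators are given in [4], and [5] shows that personalizing the levels gains little for that task. Outcome-dependent privacy costs appear in [6]. Abernethy et al. [7] price examples by their usefulness to the current model, without privacy.

**Individual Privacy Accounting:** Our privacy notion comes from earlier work. It combines per-instance privacy [8] with ex-post privacy [9]. Redberg and Wang [10] proposed publishing a function that each person can evaluate on her own record to bound her loss, and constructed one for objective perturbation. Charging only the records that a query touches is used in [11], [12]. Our question is how small the sum of these losses can be over *all* learners. We know of no earlier tight bound on this quantity.

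**Private and Interactive Learning:** Representation dimension characterizes pure private learning [13]. The agnostic learner of [14] has total loss $\tilde O(R/\alpha)$. Our first stage is a form of smooth boosting [16], which has been used for private learning in [17], and the separable upper bound needs only this stage. The closest non-private result is that of Balcan and Hanneke [18], who learn from $\tilde O(\mathrm{VC}\cdot\kappa^2)$ class-conditional queries by refining a coarse classifier. They rely on free unlabeled data, which is unavailable when features are private. The main new arguments here are the second stage of our algorithm and the lower bound for noisy data.

## II. Classification with Metered Privacy

A record is a pair $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal Y$ is finite. We write $P\phi=\int\phi\,dP$ and identify a set $S\subseteq\mathcal X$ with $S\times\mathcal Y$. All maps are assumed measurable. Unless stated otherwise, $O$ and $\Omega$ hide absolute constants.

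### A. Differential Privacy and Meters

A learner with $n$ slots receives $D=(z_1,\dots,z_n)\in(\mathcal Z\cup\{\perp\})^n$, where $\perp$ marks an empty slot. It publishes an output $o$, which includes a classifier $\hat h$. The output has law $Q_D$, with density $q_D$ with respect to a fixed measure. Let $D^{-i}$ be $D$ with slot $i$ emptied.

**Definition II.1.** A *meter* is a family of functions $\epsilon_i(z,o)\in[0,\infty)$ such that, for all $D$, all $o$ and all occupied slots $i$,
$$e^{-\epsilon_i(z_i,o)}\,q_{D^{-i}}(o)\le q_D(o)\le e^{\epsilon_i(z_i,o)}\,q_{D^{-i}}(o).\tag{1}$$
We call $\epsilon_i(z_i,o)$ the *reading* of seller $i$. The meter has *cap* $\bar\epsilon$ if every $\epsilon_i\le\bar\epsilon$. It is *flat* if every $\epsilon_i$ is a constant. It is *online* if the slots are processed in order and $\epsilon_i$ depends on $o$ only through what was published before slot $i$ was filled.

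A learner with cap $\bar\epsilon$ is $2\bar\epsilon$-differentially private under replacement of a record. Conversely, a heterogeneously private algorithm in the sense of [1], [3] has a flat meter, if $\perp$ is read as a fixed dummy record.

The usual reason for pricing $\epsilon_i$ linearly [2] applies to meters as well. By (1), including seller $i$'s record changes the expectation of any utility $u(o)\in[0,1]$ by at most $\mathbb E[e^{\epsilon_i(z_i,o)}-1]$.

Comparing against deletion is essential. A bound covering all replacements could vary with $z_i$ by at most a factor of two, by the triangle inequality. A small reading certifies that using the seller's actual record had little effect. Her protection against comparisons with arbitrary other records comes from the cap.

### B. Representing the Concept Class

A *concept* is a map $f:\mathcal X\to\mathcal Y\cup\{\star\}$, and $\mathrm{err}_P(f)=P\{f(x)\ne y\}$. The abstention $\star$ counts as an error. A *classifier* never abstains.

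Our main example is the margin class $\mathcal F_\rho$ on the unit ball of $\mathbb R^d$. For each unit vector $w$, it contains the concept equal to $\mathrm{sign}\langle w,x\rangle$ when $|\langle w,x\rangle|\ge\rho$ and to $\star$ otherwise. Zero error for this class is the separability assumption of [1].

**Definition II.2.** A metered learner is *$(\nu,\alpha)$-accurate for $\mathcal F$ with total loss $B$* if the following holds. For every $P$ and every $f\in\mathcal F$ with $\mathrm{err}_P(f)\le\nu$, on i.i.d. records from $P$,
$$\mathbb E\,\mathrm{err}_P(\hat h)\le\mathrm{err}_P(f)+\alpha,\qquad \mathbb E\sum_i\epsilon_i(z_i,o)\le B .$$

**Definition II.3.** Let $R\ge1$. A class $\mathcal F$ is *$R$-representable* if there is a distribution $\pi$ on classifiers such that, for every $f\in\mathcal F$ and every finite measure $\mu$ on $\{f(x)=y\}$,
$$\pi\big\{h:\ \mu\{h(x)\ne y\}\le\mu(\mathcal Z)/32\big\}\ge e^{-R}.$$

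For binary classes, the best $R$ is the representation dimension of [13], up to constants. A finite class has $R\le\max\{1,\log|\mathcal F|\}$. The next lemma is standard; compare [19] and [13].

**Lemma II.4.**

1. $\mathcal F_\rho$ is $11\rho^{-2}$-representable in every dimension.
2. Let $\pi_J$ be the law of the plurality vote of $J$ independent draws from $\pi$. For $f$ and $\mu$ as above, $\pi_J$ gives mass at least $e^{-JR}$ to the classifiers with $\mu\{h(x)\neq y\}\le2^{-J/2}\mu(\mathcal Z)$.

### C. A Metered Selection Step

Our building block is the exponential mechanism [15]. Fix $\beta>0$, a prior $\Pi$, and a loss satisfying $0\le\ell(\omega,z)\le\bar\ell(z)\le1$. We call $\bar\ell$ the *envelope*, and set $\ell(\omega,\perp)=0$. Given a batch of $b$ slots with empirical measure $P_b$, the step $\mathrm{Select}(\Pi,\ell)$ publishes $\omega$ drawn from the law proportional to
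$$\exp\big(-\beta P_b\ell(\omega,\cdot)\big)\,\Pi(d\omega).$$

**Proposition II.5.**

1. Select has the meter $(\beta/b)\bar\ell(z)$. On i.i.d. records from $P$, its expected total reading is $\beta P\bar\ell$.
2. For any learner with cap $\bar\epsilon$, i.i.d. records from $P$, and any $\phi\ge0$, the quantities $\mathbb E\phi(o,z_i)$ and $\mathbb E P\phi(o,\cdot)$ are within a factor $e^{2\bar\epsilon}$ of each other.
3. For every set $A$ that does not depend on the batch, Select satisfies
$$\mathbb E P\ell(\omega,\cdot)\le e^{2\beta/b}\Big(\sup_{\omega'\in A}P\ell(\omega',\cdot)+\frac1\beta\log\frac1{\Pi(A)}\Big).$$

## III. Mechanism Design Problem

We use the market of [1], with privacy losses measured by a meter.

- There are $m$ sellers. Their records are i.i.d. from an unknown $P$ and cannot be falsified. The buyer is a trusted curator.
- The sensitivities $c_i\ge0$ are i.i.d. with a known distribution function $F_C$, and are independent of the records. Sellers may misreport them.
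- For each vector of reports, a mechanism specifies a metered learner and payments $t_i$. The mechanism is *flat* if all these meters are flat.
- The cost of seller $i$ is $c_i\epsilon_i(z_i,o)-t_i$.

### A. Buyer's Objective

For a weight $\gamma>0$, the buyer minimizes
$$\mathcal J_m(P)=\mathbb E\Big[\mathrm{err}_P(\hat h)+\gamma\sum_i t_i\Big],$$
subject to incentive compatibility (IC) and individual rationality (IR). Our lower bounds use only the weakest form of IR: under truthful reports, $\mathbb E t_i\ge\mathbb E[c_i\epsilon_i]$. Our mechanisms satisfy both constraints for every realization.

Given a learner with $n$ slots and an online meter, the *posted-price mechanism* announces a price $p$ per unit of privacy loss. It gives the slots to the first $n$ sellers who report a sensitivity of at most $p$, and pays each of them $p$ times her reading. Unfilled slots stay empty.

**Lemma III.1.** In the posted-price mechanism:

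1. Truthful reporting is a dominant strategy and has nonpositive cost, whatever the seller's record.
2. For fixed reports, the output together with all other sellers' payments satisfies (1) for seller $i$.
3. Suppose the learner is $(\nu,\alpha)$-accurate with total loss $B$, and $F_C(p)\ge2n/m$. Then every $f\in\mathcal F$ with $\mathrm{err}_P(f)\le\nu$ satisfies
$$\mathcal J_m(P)\le\mathrm{err}_P(f)+\alpha+e^{-n/4}+\gamma pB.$$

Each seller's own payment, and the total amount spent, remain confidential. Because the price is quoted per unit of loss, the decision to sell does not depend on the record. Data-dependent payments therefore cause no selection bias.

## IV. Solving the Mechanism Design Problem

By Lemma III.1, it remains to design an online learner with small total loss. Fix a cap $\bar\epsilon\le1/8$ and a large absolute constant $C_0$. Set
$$r=\lceil\log_2(1/s)\rceil,\quad T=4r,\quad \delta=\frac1{C_0\kappa},\quad J=\lceil2\log_2(1/\delta)\rceil,\quad \beta=\frac{C_0JR}{\alpha}.$$
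To *raise* a weight $v$ is to replace it by $\min\{1,4v\}$. To *lower* it is to replace it by $v/2$.

**Algorithm 1: Metered Data Acquisition**

Each call to Select uses a fresh batch. The batch size is $\lceil\beta/\bar\epsilon\rceil$ in Steps 1 and 2, and $\lceil\beta/\min\{\bar\epsilon,\delta\}\rceil$ in Step 3.

**Step 1: Find a coarse classifier.** Start with $v_1\equiv2^{-r}$ on $\mathcal Z$. For $t=1,\dots,T$:

- Select $h_t$ with prior $\pi$, loss $v_t(z)\mathbf 1\{h(x)\ne y\}$ and envelope $v_t$.
- Obtain $v_{t+1}$ by raising $v_t$ where $h_t(x)\neq y$ and lowering it elsewhere.

Let $g$ be the plurality vote of $h_1,\dots,h_T$.

**Step 2: Find where it can be improved.** For a finite list $\omega$ of classifiers, let $S(\omega)=\bigcup_{h\in\omega}\{x:h(x)\ne g(x)\}$. Under the prior $\Pi$, a list has length $k\ge0$ with probability $2^{-k-1}$, and its entries are i.i.d. from $\pi_J$. Start with $u_1\equiv2^{-r}$ on $\mathcal X$. For $t=1,\dots,T$:

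- Select $\omega_t$ with prior $\Pi$ and loss
$$\ell_t(\omega,z)=\begin{cases}\mathbf 1\{x\notin S(\omega)\}&\text{if }g(x)\ne y,\\ \tfrac14u_t(x)\,\mathbf 1\{x\in S(\omega)\}&\text{if }g(x)=y.\end{cases}$$
The envelope $\bar\ell_t$ is $1$ in the first case and $u_t(x)/4$ in the second.
- Obtain $u_{t+1}$ by raising $u_t$ on $S_t=S(\omega_t)$ and lowering it elsewhere.

Let $a(x)$ be the fraction of rounds with $x\notin S_t$. Publish $\theta$ drawn uniformly from $[0,1/2]$, and put $U=\{x:a(x)\le\theta\}$.

**Step 3: Learn on that region.** Select $h$ with prior $\pi_J$, loss $\mathbf 1\{x\in U,\ h(x)\ne y\}$ and envelope $\mathbf 1_U$. Output the classifier $\hat h$ that equals $h$ on $U$ and $g$ elsewhere.

**Theorem IV.1.** Let $\mathcal F$ be $R$-representable and let $s\le1/2$. Algorithm 1 has an online meter with cap $\bar\epsilon$. It is $(\nu,\alpha)$-accurate with total loss
$$B=O\Big(R\,\kappa\log(2\kappa)\log\frac1s\Big),$$
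and its number of slots is
$$n=O\Big(\frac{R\log(2\kappa)}{\alpha}\Big(\frac{\log(1/s)}{\bar\epsilon}+\kappa\Big)\Big).$$
For a finite class with $R=\max\{1,\log|\mathcal F|\}$, the factors $\log(2\kappa)$ can be removed.

### A. Discussion

- On separable data, $B=O(R\log(1/\alpha))$. For any fixed $\tau>0$, error $(1+\tau)\nu$ costs $O_\tau(R\log(1/\nu))$.
- To improve on $g$, the learner must examine records that $g$ classifies *correctly*. These make up almost the whole population, so it cannot meter them all at the full rate. Step 2 finds a region of mass $O(s)$ outside which $g$ is already nearly as good as the best concept.
- The lists in Step 2 may be long, and we do not need a nearly optimal one. We need only a list that cannot be improved much by appending one classifier. The exponential mechanism provides this at the privacy cost of selecting a single classifier.
- Replacing every envelope by $1$ gives a flat meter with total loss $(2T+1)\beta=\tilde O(R/\alpha)$.

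### B. Performance Analysis

A packing argument in the style of [13] shows that the gap between the two kinds of contract is not special to linear classifiers.

**Proposition IV.2.** Let $\alpha\le1/128$, and suppose that $\mathcal F$ has a $(0,\alpha)$-accurate learner with total loss $B$.

1. $\mathcal F$ is $(4B+1)$-representable.
2. If the meter is flat and $\mathcal F$ consists of binary classifiers, then $\mathcal F$ is $(1024\alpha B+2)$-representable.

So consider any binary class whose best constant $R$ is at least $3$. On separable data, flat contracts need total loss $\Omega(R/\alpha)$, while the optimal metered loss lies between $\Omega(R)$ and $O(R\log(1/\alpha))$. For the margin class we can say more.

**Theorem IV.3.** There are absolute constants $s_0,C>0$ such that the following holds. Let $\rho\le1/8$, $s\le s_0$ and $d\ge C\rho^{-2}\log(1/\alpha)$. Consider any learner, online or not, that is $(\nu,\alpha)$-accurate for $\mathcal F_\rho$ with total loss $B$.

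(a) If the meter is flat, then $B=\Omega(\rho^{-2}/\alpha)$.

(b) In all cases, $B=\Omega(\rho^{-2}\log(1/\alpha))$.

(c) If $\nu\ge16\alpha$, then $B=\Omega(\rho^{-2}\kappa)$. This holds even if the $\epsilon_i$ in (1) may depend on the whole dataset.

(d) If the meter has cap $1$, $s\le\rho^3$, and $n\le s^{-\Lambda}$ for some $\Lambda\ge1$, then
$$B=\Omega\Big(\frac{\kappa\log(1/s)}{\Lambda\rho^2}\Big).$$

Parts (a)–(c) allow any number of sellers. Algorithm 1 meets the bound on $n$ in (d) with constant $\Lambda$ whenever $s\le\rho^3$ and $\alpha,\bar\epsilon\ge s^{O(1)}$. By (c), when $\nu\ge16\alpha$, allowing payments to leak saves at most logarithmic factors.

We now return to the buyer's objective. As in [1], we assume that some sellers have small sensitivities.

**Assumption IV.4.** There are $a_1,a_2>0$ such that $a_1p\le F_C(p)\le a_2p$ for all sufficiently small $p>0$.

**Theorem IV.5.** Fix $\gamma>0$, $\rho\le1/8$ and $d\ge\rho^{-2}$, and let Assumption IV.4 hold. Let $\mathcal J_m^{\rm met}$ be the infimum over IC and IR mechanisms of $\sup_P\mathcal J_m(P)$, where $P$ ranges over distributions separable with margin $\rho$. Define $\mathcal J_m^{\rm flat}$ in the same way over flat mechanisms. Put $\zeta=\gamma/(\rho^4m)$. For all large $m$,
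$$\Omega(\zeta^{1/2})\le\mathcal J^{\rm met}_m\le O(\zeta^{1/2}\log m),\qquad \Omega(\zeta^{1/3})\le\mathcal J^{\rm flat}_m\le O(\zeta^{1/3}\log^{2/3}m).$$
The constants depend only on $a_1$ and $a_2$. Online posted-price mechanisms attain both upper bounds.

## V. Extension to Convex Losses and Linear Models

The upper bound is not tied to misclassification error. The reduction below follows [22].

**Corollary V.1.** Let $\lambda(p,y)\ge0$ be convex and $1$-Lipschitz in $p\in[0,1]$. Let $\mathcal F$ be a finite family of predictors $\mathcal X\to[0,1]$. Then the finite-class bounds of Theorem IV.1 hold with $\mathrm{err}_P(f)$ replaced by $\mathbb E_P\lambda(f(x),y)$.

For example, take logistic regression with $\|x\|\le1$ and $\|w\|\le W$, where $W\ge2$. Rescale the loss by $1/(2W)$ and take an $\alpha/2$-net of weight vectors. Excess logistic loss $\alpha\le1$ then costs total privacy loss $O(d(1+\nu/\alpha)\log^2(W/\alpha))$, where $\nu\le1$ bounds the optimal logistic loss.

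These learners need not be efficient, and their outputs need not be linear. On separable data we can have both properties, with a worse dependence on $d$ and $\rho$.

**Proposition V.2.** Let $\alpha\le1/2$ and $\bar\epsilon\le\rho/32$. There is a polynomial-time learner for $\mathcal F_\rho$ that outputs a linear classifier and has an online meter with cap $\bar\epsilon$. It is $(0,2\alpha)$-accurate with total loss $O(d\rho^{-3}\log(2/\rho)\log(1/\alpha))$.

## VI. Conclusion

Keeping payments private does not require making them independent of the data. It is enough that each payment depends on the data only through the seller's own record and the published output. On separable data, this reduces the total privacy loss from linear to logarithmic in $1/\alpha$.

Some gaps remain. Our bounds for noisy data differ by a factor $\log(2\kappa)$, and the sharpest lower bound assumes small noise and polynomially many sellers. The market rates are tight only up to logarithms. Algorithm 1 needs an upper bound on the noise rate, and we have no efficient version of it for noisy data.

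## VII. Omitted Proofs

### A. Lemma II.4

*Part 1.* Let $\pi=N(0,I)$, where a vector $v$ stands for the classifier $\mathrm{sign}\langle v,x\rangle$. For the concept with normal $w$, let $\pi'=N(3w/\rho,I)$. Under $\pi'$, a record of margin at least $\rho$ is misclassified with probability at most $\Pr[N(0,1)\le-3]<1/64$. By Markov's inequality, the set $A$ in Definition II.3 has $\pi'(A)\ge1/2$. Cauchy–Schwarz gives $\pi'(A)^2\le\pi(A)e^{9/\rho^2}$. Hence $\pi(A)\ge e^{-11/\rho^2}$.

*Part 2.* Draw $h_1,\dots,h_J$ in turn. After each draw, multiply the current measure, initially $\mu$, by $4$ where the draw errs and by $1/2$ elsewhere. With probability at least $e^{-JR}$, every draw errs on at most $1/32$ of the current measure. In that case the total mass never increases. If the plurality vote errs on a record, then at least $J/2$ draws err on it, so its weight has been multiplied by at least $2^{J/2}$. The claim follows. ∎

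### B. Proposition II.5

*Part 1.* Adding $z$ multiplies both the unnormalized density and the normalizing constant by factors in $[e^{-\beta\bar\ell(z)/b},1]$.

*Part 2.* Let $o'\sim Q_{D^{-i}}$, which is independent of $z_i$. By (1), both quantities are within a factor $e^{\bar\epsilon}$ of $\mathbb E\phi(o',z_i)=\mathbb EP\phi(o',\cdot)$.

*Part 3.* The law used by Select minimizes $\beta\,\mathbb E_{\omega\sim\Gamma}P_b\ell(\omega,\cdot)+\mathrm{KL}(\Gamma\|\Pi)$ over all laws $\Gamma$. Compare it with $\Pi(\cdot\mid A)$, average over the batch, and apply Part 2. ∎

### C. Lemma III.1

A report determines only whether the seller takes an available slot. Her cost is $(c_i-p)\epsilon_i$ if she does and zero otherwise. This gives Part 1.

The other sellers' payments are functions of $o$, the reports and their own records. This gives Part 2.

By a Chernoff bound, all slots are filled with probability at least $1-e^{-n/4}$. Given the sensitivities, the filled slots hold i.i.d. records from $P$. Since the meter is online, their readings have the same law as in a full run. Expected payments are therefore at most $pB$, which gives Part 3. ∎

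### D. Proof of Theorem IV.1

We first record two properties of the weights.

**Lemma VII.1.** Let $v_1=2^{-r}$ and $T=4r$. In round $t$, raise the weight if $\chi_t=1$ and lower it if $\chi_t=0$. Then $v_{t+1}\le v_t/2+4\chi_tv_t$. If $\sum_{t\le T}\chi_t\ge T/2$, then $\frac1T\sum_{t\le T}v_t\ge1/16$.

*Proof.* The first claim is immediate. All weights are powers of two, so
$$\log_2v_{t+1}-\log_2v_t\ge3\chi_t-1-2\cdot\mathbf 1\{v_t\ge1/2\}.$$
Summing and using $v_{T+1}\le1$ gives $T/4\ge T/2-2\,\#\{t:v_t\ge1/2\}$. So $v_t\ge1/2$ in at least $T/8$ rounds. ∎

**The meter.** The density of the transcript is a product of conditional densities, and only one factor involves slot $i$. The envelope of that factor is determined by earlier outputs. Proposition II.5(1) therefore gives an online meter with cap $\bar\epsilon$.

Fix $f\in\mathcal F$ with $\mathrm{err}_P(f)\le\nu$, and put
$$\alpha_0=\alpha/C_0=\delta s=JR/\beta.$$
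Until we choose $C_0$, implicit constants do not depend on it. We apply Proposition II.5 conditionally on earlier rounds, using $e^{2\bar\epsilon}\le4/3$.

**Step 1 gives error $O(s)$.** Let $M_t=Pv_t$. Apply Definition II.3 to $\mu=v_t\mathbf 1\{f(x)=y\}P$. Since $v_t\le1$, it gives a set of prior mass at least $e^{-R}$ on which the population loss is at most $\nu+M_t/32$. By Proposition II.5(3) and Lemma VII.1,
$$\mathbb EM_{t+1}\le\tfrac12\mathbb EM_t+\tfrac{16}3\big(s+\tfrac1{32}\mathbb EM_t\big)=\tfrac23\mathbb EM_t+\tfrac{16}3s.$$
Since $M_1\le s$, we get $\mathbb EM_t\le16s$ for all $t$. A record misclassified by $g$ is raised in at least half the rounds. Hence
$$\mathbb E\,\mathrm{err}_P(g)\le\frac{16}T\sum_t\mathbb EM_t\le256s.\tag{2}$$

**The region found in Step 2 is small.** Let $N_t=P[u_t\mathbf 1\{g(x)=y\}]$. Lemma VII.1 gives
$$N_{t+1}\le N_t/2+16P\ell_t(\omega_t,\cdot).$$
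The empty list has prior mass $1/2$ and population loss $\mathrm{err}_P(g)$. So Proposition II.5(3) and (2) give $\mathbb EP\ell_t(\omega_t,\cdot)=O(s)$. Since $N_1\le s$, it follows that $\mathbb EN_t=O(s)$ for all $t$.

Every point of $U$ is raised in at least half the rounds, so $P(U)\le\mathrm{err}_P(g)+\frac{16}T\sum_tN_t$. We conclude that
$$\mathbb EP\bar\ell_t=O(s),\qquad\mathbb EP(U)=O(s).\tag{3}$$

**Outside that region, $g$ is nearly as good as $f$.** Define the sets where $f$ gains and loses against $g$:
$$G=\{f(x)=y\ne g(x)\},\qquad L=\{g(x)=y\ne f(x)\}.$$
Fix a round $t$, its history and its batch. Write $\omega h$ for the list $\omega$ with $h$ appended, and put
$$\Delta(\omega,h)=P_b\ell_t(\omega,\cdot)-P_b\ell_t(\omega h,\cdot).$$
If $\omega\sim\Pi$ and $h\sim\pi_J$ are independent, the law of $\omega h$ is at most $2\Pi$. Therefore
$$\mathbb E_{\omega_t}\int e^{\beta\Delta(\omega_t,h)}\pi_J(dh)=\frac{\iint e^{-\beta P_b\ell_t(\omega h,\cdot)}\,\pi_J(dh)\,\Pi(d\omega)}{\int e^{-\beta P_b\ell_t(\omega,\cdot)}\,\Pi(d\omega)}\le2.\tag{4}$$

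Appending $h$ changes the loss only on records with $x\notin S(\omega)$. For such a record there are four cases.

- On $G$, the loss falls by $\bar\ell_t=1$ if $h$ is correct, and it never rises.
- On $L$, it rises by at most $1/4$.
- If both $f$ and $g$ are correct, it rises by $\bar\ell_t$ when $h$ errs and is otherwise unchanged.
- If both err, it does not rise.

Let $\mu=\bar\ell_t\mathbf 1\{f(x)=y\}P_b$. The four cases give
$$\Delta(\omega,h)\ge P_b(G\setminus S(\omega))-\tfrac14P_b(L\setminus S(\omega))-\mu\{h(x)\ne y\}.$$
By Lemma II.4(2), we have $\mu\{h(x)\ne y\}\le\delta P_b\bar\ell_t$ on a set of $\pi_J$-mass at least $e^{-JR}$. Restrict the integral on the left of (4) to this set and apply Jensen's inequality:
$$\mathbb E_{\omega_t}\Big[P_b(G\setminus S_t)-\tfrac14P_b(L\setminus S_t)\Big]\le\delta P_b\bar\ell_t+\frac{JR+\log2}\beta .$$
Now average over the batch and the history. By (3), the right side has expectation $O(\alpha_0)$. Apply Proposition II.5(2) separately to the two terms on the left. Since $\frac14(\frac43)^2\le\frac12$,
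$$\mathbb EP(G\setminus S_t)\le\tfrac12\mathbb EP(L\setminus S_t)+O(\alpha_0).$$
Averaging over $t$ gives $2\,\mathbb EP[a\mathbf 1_G]\le\mathbb EP[a\mathbf 1_L]+O(\alpha_0)$.

Over the draw of $\theta$, a point $x$ lies outside $U$ with probability $\min\{1,2a(x)\}$, which is between $a(x)$ and $2a(x)$. Hence $\mathbb EP(G\setminus U)\le\mathbb EP(L\setminus U)+O(\alpha_0)$. Adding the records on which both $f$ and $g$ err gives
$$\mathbb EP\{g(x)\ne y,\ x\notin U\}\le\mathbb EP\{f(x)\ne y,\ x\notin U\}+O(\alpha_0).\tag{5}$$

**Step 3.** Apply Lemma II.4(2) to $\mu=\mathbf 1\{x\in U,\ f(x)=y\}P$, and then Proposition II.5(3) with $\beta/b\le\delta$:
$$\mathbb EP\{h(x)\ne y,\ x\in U\}\le e^{2\delta}\Big(\mathbb EP\{f(x)\ne y,\ x\in U\}+\delta\,\mathbb EP(U)+\alpha_0\Big).$$
By (3) and $\delta\nu\le\alpha_0$, the right side is at most $\mathbb EP\{f(x)\ne y,\ x\in U\}+O(\alpha_0)$. Together with (5), this yields
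$$\mathbb E\,\mathrm{err}_P(\hat h)\le\mathrm{err}_P(f)+O(\alpha/C_0).$$
Choose $C_0$ so that the last term is at most $\alpha$.

**Total loss.** Each of the $2T+1$ envelopes has expected mass $O(s)$. By Proposition II.5(1), the total loss is $O(T\beta s)$, which is the stated bound. Adding the batch sizes gives the bound on $n$.

For a finite class, complete each concept to a classifier and use the uniform prior in place of both $\pi$ and $\pi_J$. It gives mass at least $e^{-R}$ to zero error, so $JR$ can be replaced by $R$ throughout. ∎

### E. Proposition IV.2

Let $\emptyset$ denote the dataset with all slots empty. Applying (1) one slot at a time gives
$$q_D(o)\le\exp\Big(\sum_i\epsilon_i(z_i,o)\Big)q_\emptyset(o).\tag{6}$$
Suppose some concept has zero error under $P$. By Markov's inequality, with probability at least $1/2$ the error is at most $4\alpha$ and the readings sum to at most $4B$. Hence
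$$Q_\emptyset\{\mathrm{err}_P(\hat h)\le4\alpha\}\ge\tfrac12e^{-4B}.\tag{7}$$
Taking $\pi$ to be the law of $\hat h$ under $Q_\emptyset$ proves Part 1.

For Part 2, fix $x_0\in\mathcal X$. Given $f$ and a probability measure $\mu$ on $\{f(x)=y\}$, put $z_0=(x_0,f(x_0))$ and $P=(1-128\alpha)\delta_{z_0}+128\alpha\mu$. With probability at least $1/2$, both $\mathrm{err}_\mu(\hat h)\le1/32$ and $\sum_{i:z_i\ne z_0}2\epsilon_i\le1024\alpha B$. So on the dataset $(z_0,\dots,z_0)$, the learner achieves $\mathrm{err}_\mu(\hat h)\le1/32$ with probability at least $\frac12e^{-1024\alpha B}$. There are only two such datasets. Take $\pi$ to be the equal mixture of their output laws. ∎

### Auxiliary Lemmas for the Lower Bounds

Let $V=\lfloor\rho^{-2}\rfloor-1$, and let $x^0,\dots,x^V$ be orthonormal vectors. Every labeling of these points has margin at least $\rho$. For $\sigma\in\{\pm1\}^V$ and $\theta\in(0,1]$, let $P_\sigma$ put mass $1-\theta$ on $(x^0,+1)$ and mass $\theta/V$ on each $(x^j,\sigma_j)$.

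**Lemma VII.2.** Fix a metered learner and a set $I$ of slots. Let $Y=\sum_{i\notin I}\epsilon_i(z_i,o)\mathbf 1\{x_i\ne x^0\}$. For uniform $\sigma$,
$$\mathbb E\,\mathrm{err}_{P_\sigma}(\hat h)\ge\frac\theta2\Big(1-\frac{\theta|I|}V\Big)-\frac\theta V\,\mathbb EY .$$

*Proof.* Fix $j\ge1$. Let $D'$ be $D$ after deleting all records at $x^j$ in slots outside $I$, and let $Y_j$ be the sum of their readings. By (1), $q_{D'}\ge e^{-Y_j}q_D\ge(1-Y_j)q_D$. Thus
$$Q_D\{\hat h(x^j)=\sigma_j\}\le Q_{D'}\{\hat h(x^j)=\sigma_j\}+\mathbb E[Y_j\mid D].$$
With probability at least $1-\theta|I|/V$, no slot of $I$ holds $x^j$. On this event $D'$ is independent of $\sigma_j$. So $\hat h(x^j)\ne\sigma_j$ with probability at least $\frac12(1-\theta|I|/V)-\mathbb EY_j$. Multiply by $\theta/V$ and sum over $j$. ∎

Our second construction uses the cube $\{\pm1\}^N$, with $N$ a sufficiently large constant multiple of $\rho^{-2}\log(1/\alpha)$. Put $\eta=4\rho\le1/2$. Let $K_0$ be the uniform law. For $w$ in the cube, let $K_w$ be the product law with mean $\eta w$.

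Identify $x$ with the unit vector $(x/\sqrt{2N},1/\sqrt2)$. Let $f_w\in\mathcal F_\rho$ have normal proportional to $(w/\sqrt N,-\eta/2)$. The inner product of the two unit vectors is
$$\frac{\langle w,x\rangle/N-\eta/2}{\sqrt{2+\eta^2/2}},$$
and the denominator is at most $3/2$. So $f_w(x)=+1$ if $\langle w,x\rangle\ge7\eta N/8$, and $f_w(x)=-1$ if $\langle w,x\rangle\le\eta N/8$. By Hoeffding's inequality,
$$K_w\{f_w\ne+1\}\le\alpha,\qquad K_0\{f_w\ne-1\}\le\alpha,\qquad K_{w'}\{f_w\ne-1\}\le\alpha,\tag{8}$$
where the last bound holds whenever $\langle w,w'\rangle\le N/16$.

**Lemma VII.3.** Let $0<\theta\le1$ and $q=1+\theta/\eta^2$. If $\varphi\ge0$ and $K_0\varphi^{1+\theta}\le\xi\le1$, then a uniform $w$ satisfies $\Pr[K_w\varphi\ge1]\le\xi^{q/2}$.

*Proof.* The Bonami–Beckner inequality [21] states that, under the uniform law, the $L^q$ norm of $w\mapsto K_w\varphi$ is at most the $L^p$ norm of $\varphi$ whenever $1<p\le q$ and $\eta^2\le(p-1)/(q-1)$. Take $p=1+\theta\le2$ and apply Markov's inequality. ∎

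### F. Proof of Theorem IV.3

**Part (a).** Apply Lemma VII.2 with $I$ empty and $\theta=4\alpha$. For a flat meter, $\mathbb EY\le\theta B$. So $\alpha\ge2\alpha-16\alpha^2B/V$, which gives $B\ge V/(16\alpha)$.

**Part (b).** Let $P_w$ be the equal mixture of $K_0(\cdot\mid f_w=-1)$ and $K_w(\cdot\mid f_w=+1)$, labeled by $f_w$. Let $A=\{x:\hat h(x)=+1\}$. If $\mathrm{err}_{P_w}(\hat h)\le4\alpha$, then (8) gives $K_0(A)\le9\alpha$ and $K_w(A)\ge1/2$.

Apply Lemma VII.3 with $\varphi=2\cdot\mathbf 1_A$ and $\theta=1$. It shows that a fixed classifier has error at most $4\alpha$ for at most a fraction $(36\alpha)^{q/2}$ of all $w$, where $q=1+\eta^{-2}$. Averaging (7) over $w$ gives
$$4B\ge\frac q2\log\frac1{36\alpha}-\log2,$$
which proves (b) when $s_0$ is small.

**Part (c).** Let $d_i$ be the total variation distance between $Q_D$ and $Q_{D^{-i}}$. Inequality (1) gives $q_D-q_{D^{-i}}\le\epsilon_iq_D$, even if $\epsilon_i$ depends on $D$. Hence $\mathbb E\sum_id_i\le B$. We now use the integration by parts familiar from fingerprinting arguments [20].

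Put $\tau=8\alpha/\nu\le1/2$. For $\sigma\in[-1,1]^V$, put mass $1-\nu$ on $(x^0,+1)$ and mass $\frac\nu{2V}(1+y\tau\sigma_j)$ on each $(x^j,y)$ with $j\ge1$. The best concept has error at most $\nu$. Let $\phi_j(\sigma)=\mathbb E\hat h(x^j)$. The expected excess error is at least $\frac{4\alpha}V\sum_j(|\sigma_j|-\sigma_j\phi_j)$. So accuracy implies, for uniform $\sigma$,
$$\frac V4\le\sum_j\mathbb E[\sigma_j\phi_j]=\sum_j\mathbb E\Big[\frac{1-\sigma_j^2}2\,\partial_j\phi_j\Big].$$
Differentiating the product law of the records gives
$$\partial_j\phi_j=\sum_i\sum_{y=\pm1}\frac{\nu\tau y}{2V}\Big(\mathbb E[\hat h(x^j)\mid z_i=(x^j,y)]-\mathbb E[\hat h(x^j)\mid\text{slot }i\text{ emptied}]\Big),$$
since the subtracted terms cancel over $y$. Each difference is at most $2\,\mathbb E[d_i\mid z_i=(x^j,y)]$ in absolute value. Also, $\nu/(2V)$ is at most twice the mass of $(x^j,y)$. Therefore
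$$|\partial_j\phi_j|\le4\tau\,\mathbb E\sum_id_i\mathbf 1\{x_i=x^j\}.$$
It follows that $V/4\le2\tau B$, that is, $B\ge V\nu/(64\alpha)$.

**Part (d).** If $\nu<80\alpha$, the claim follows from (b). Otherwise put $a=40\alpha$ and $k=\lfloor\nu/(2a)\rfloor\ge\nu/(160\alpha)$.

Suppose first that $aB>\nu^{1/4}$. Since $\nu\le\rho^3$,
$$\nu^{1/4}\ge\tfrac1{12}\nu^{1/3}\log(1/\nu)\ge\tfrac1{12}\rho^{-2}\nu\log(1/\nu),$$
and the claim follows. From now on assume $aB\le\nu^{1/4}$.

We plant $k$ clusters whose labels are pure noise. Nothing can be gained by classifying them. We show that the output must nevertheless reveal their locations, because the learner has to rule out that any one of them is clean.

*The distributions.* Call $w_1,\dots,w_k$ *typical* if $\langle w_j,w_l\rangle\le N/16$ for all $j\ne l$. Independent uniform vectors are typical with probability at least $1/2$, by Hoeffding's inequality and $k\le1/\alpha$. Fix a typical tuple and write $K_j=K_{w_j}$. With superscripts denoting labels, define
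$$P_0=(1-2ka)K_0^-+a\sum_{j=1}^k(K_j^++K_j^-),\qquad P_j=P_0-aK_j^-+aK_0^- .$$
By (8),
$$\mathrm{err}_{P_0}(f_{w_1})\le ka+\alpha\le\nu,\qquad \mathrm{err}_{P_j}(f_{w_j})\le(k-1)a+\alpha\le\nu.$$
So the learner's guarantees apply to all these distributions.

With $A=\{x:\hat h(x)=+1\}$, we have $\mathrm{err}_{P_j}(\hat h)=(k-1)a+X_j$, where
$$X_j=a(1-K_j(A))+(1-(2k-1)a)K_0(A)\ge0.$$
Under $P_j$, accuracy gives $\mathbb EX_j\le2\alpha$. Hence
$$\Pr\nolimits_{P_j}[X_j>a/2]\le1/10.\tag{9}$$
Note also that $X_j\le a/2$ implies $K_j(A)\ge1/2$ and $K_0(A)\le a$.

*Comparing the output laws.* Define $\psi_o(x)=a\sum_i\epsilon_i((x,-1),o)$. Let $\bar q_j$ be the output density on i.i.d. records from $P_j$. We claim that
$$\bar q_0(o)\le\bar q_j(o)\exp\big(6K_j\psi_o+6K_0\psi_o\big).\tag{10}$$
Fix $o$ and all records except $z_i$. If $q_{D^{-i}}(o)=0$, then $q_D(o)=0$ for every $z_i$. Otherwise let $\varrho(z_i)=q_D(o)/q_{D^{-i}}(o)$. The cap gives $\varrho\ge1/e$ and $|\varrho-1|\le2\epsilon_i(\cdot,o)$. Thus
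$$P_0\varrho-P_j\varrho=a(K_j^--K_0^-)(\varrho-1)\le2ea\,\big[(K_j^-+K_0^-)\epsilon_i(\cdot,o)\big]\,P_j\varrho.$$
The factor multiplying $P_j\varrho$ does not depend on the other records. Switching the slots from $P_0$ to $P_j$ one at a time therefore proves (10).

*The output locates the clusters.* Since $P_0\ge\frac12K_0^-$, Proposition II.5(2) gives
$$\mathbb E_{P_0}K_0\psi_o\le2e^2aB\le15\nu^{1/4}.$$
So the event $E=\{K_0\psi_o\le150\nu^{1/4}\}$ has probability at least $9/10$ under $P_0$. For small $s_0$, we have $150\nu^{1/4}\le1/20$. By (9) and (10),
$$\Pr\nolimits_{P_0}\big[E,\ K_j\psi_o<1/20,\ X_j>a/2\big]\le e^{0.6}/10<1/5 .$$
Now define
$$\varphi_o=20\,\psi_o\mathbf 1_E+2\cdot\mathbf 1_A\,\mathbf 1\{K_0(A)\le a\}.$$
This function depends on $o$ but not on $w_1,\dots,w_k$. The preceding bounds show that
$$\Pr\nolimits_{P_0}[K_j\varphi_o\ge1]\ge1/2\qquad\text{for every }j=1,\dots,k.\tag{11}$$

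*Locating them is expensive.* For small $s_0$, every $o$ satisfies
$$K_0\varphi_o\le3002\,\nu^{1/4}\le\nu^{1/5},\qquad \varphi_o\le22n\le\nu^{-2\Lambda}.$$
With $\theta=1/(20\Lambda)$, this gives $K_0\varphi_o^{1+\theta}\le\nu^{1/10}$. By Lemma VII.3, a uniform $w$ satisfies $K_w\varphi_o\ge1$ with probability at most $e^{-t}$, where
$$t=\frac1{20}\Big(1+\frac{1}{20\Lambda\eta^2}\Big)\log\frac1\nu .$$

Let $H=\#\{j:K_j\varphi_o\ge1\}$. Consider two laws for $(w_1,\dots,w_k,D,o)$. In both, the records are i.i.d. from the corresponding $P_0$.

- Under $\mathbb P$, the tuple is uniform conditioned on being typical, and $o\sim Q_D$.
- Under $\mathbb Q$, the tuple is uniform, and $o\sim Q_\emptyset$ independently.

By (6), $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\log2+B$. By (11), $\mathbb E_{\mathbb P}H\ge k/2$. Under $\mathbb Q$ the $w_j$ are independent given $o$, so $\mathbb E_{\mathbb Q}e^{tH}\le2^k$. The Donsker–Varadhan inequality,
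$$t\,\mathbb E_{\mathbb P}H\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^{tH},$$
now gives $B\ge kt/2-(k+1)\log2$. For small $s_0$, this is at least $kt/4$. Since $k=\Omega(\kappa)$ and $\nu\le s$, part (d) follows. ∎

### G. Proof of Theorem IV.5

*Upper bounds.* Run Algorithm 1 with $\nu=0$, $\bar\epsilon=1/8$ and $R=11\rho^{-2}$. Then $B=O(R\log(1/\alpha))$ and $1/\alpha\le n=O(R\log(1/\alpha)/\alpha)$. Post the price $p=2n/(a_1m)$. By Lemma III.1,
$$\mathcal J_m(P)=O\Big(\alpha+\frac{\zeta\log^2(1/\alpha)}\alpha\Big).$$
Take $\alpha=\zeta^{1/2}\log m$.

With the flat meter, the total loss is at most $n$, and the second term becomes $\zeta\log^2(1/\alpha)/\alpha^2$. Take $\alpha=(\zeta\log^2m)^{1/3}$. In both cases $p\to0$, so Assumption IV.4 applies.

*Lower bounds.* Let $p=V/(2a_2\theta m)$ and $I=\{i:c_i\le p\}$. For the choices of $\theta$ below, $p\to0$, so $\mathbb E|I|\le V/(2\theta)$. Apply Lemma VII.2 conditionally on the sensitivities and average:
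$$\mathbb E\,\mathrm{err}_{P_\sigma}(\hat h)\ge\frac\theta4-\frac\theta V\,\mathbb EY.$$
By IR, expected payments are at least $p\,\mathbb EY$. Choose $\theta^2=\gamma V^2/(2a_2m)$, so that $\gamma p=\theta/V$. Then the average of $\mathcal J_m(P_\sigma)$ over $\sigma$ is at least $\theta/4$.

For a flat mechanism, $\mathbb EY=\theta\,\mathbb E\sum_{i\notin I}\epsilon_i$, so expected payments are at least $p\,\mathbb EY/\theta$. Choosing $\theta^3=\gamma V^2/(2a_2m)$ again gives the bound $\theta/4$. Since $V=\Theta(\rho^{-2})$, both claims follow. ∎

### H. Corollary V.1

Let $\lambda'$ be the right derivative of $\lambda$ in its first argument. For each record, secretly draw $t$ uniformly from $[0,1]$. With probability $|\lambda'(t,y)|$, replace the record by the binary example $((x,t),-\mathrm{sign}\,\lambda'(t,y))$. Otherwise replace it by a fixed dummy example. A predictor $f$ becomes the concept that equals $+1$ exactly when $t<f(x)$, and that is correct on the dummy.

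For a binary classifier $h$, let $A_x=\{t:h(x,t)=+1\}$, and let $|A_x|$ be its length. Given $(x,y)$, the probability that $h$ errs is at least
$$\int_{A_x}\lambda'(t,y)\,dt+\int_0^1\max\{-\lambda'(t,y),0\}\,dt\ \ge\ \lambda(|A_x|,y)-\min_p\lambda(p,y),$$
because $\lambda'$ is nondecreasing. For the concept obtained from $f$, both bounds are equalities. So we may run Algorithm 1 and output the predictor $x\mapsto|A_x|$ associated with $\hat h$.

It remains to remove the secret coins from the meter. A random variable $\epsilon\in[0,1]$ satisfies $\mathbb Ee^{\epsilon}\le e^{2\mathbb E\epsilon}$ and $\mathbb Ee^{-\epsilon}\ge e^{-\mathbb E\epsilon}$. So twice the average reading over the coins of slot $i$ is a meter for the original record. Running the algorithm with cap $\bar\epsilon/2$ completes the proof. ∎

### I. Proposition V.2

Put $\eta=\rho/18$, $T=\lceil36\rho^{-2}\log(1/\alpha)\rceil$ and $\beta=3dT\eta\log(24/\rho)/\alpha$. Use fresh batches of size $\lceil\beta/\bar\epsilon\rceil$. In round $t$, define
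$$a_t(z)=\log\alpha+\eta\sum_{j<t}\big(\rho/2-y\langle w_j,x\rangle\big),\qquad v_t=\min\{1,e^{a_t}\}.$$
Select $w_t$ with the uniform prior on the unit sphere, loss $v_t(z)(1-y\langle w,x\rangle)/2$ and envelope $v_t$. This is a draw from a von Mises–Fisher distribution, which reduces to one-dimensional sampling. Output the linear classifier with normal $\sum_tw_t$.

Let $M_t=Pv_t$. The spherical cap of radius $\rho/8$ around a unit separator has prior mass at least $(\rho/24)^d$. Every vector in it has margin at least $7\rho/8$. Since $e^{2\bar\epsilon}\le1+\rho/8$, Proposition II.5(3) gives
$$\mathbb EP[v_t\,y\langle w_t,x\rangle]\ge\tfrac34\rho\,\mathbb EM_t-\frac{\alpha}{T\eta}.$$

Let $\Phi(a)=e^a$ for $a\le0$ and $\Phi(a)=1+a$ for $a>0$. Then $\Phi'(a_t)=v_t$, and
$$\Phi(a+\Delta)\le\Phi(a)+\Phi'(a)(\Delta+\Delta^2)\qquad\text{for }|\Delta|\le1.$$
The increments of $a_t$ satisfy $\Delta^2\le\frac94\eta^2=\eta\rho/8$. Summing over rounds gives
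$$\mathbb EP\Phi(a_{T+1})+\frac{\eta\rho}8\sum_t\mathbb EM_t\le2\alpha .$$
A misclassified record has $a_{T+1}\ge0$, so the expected error is at most $2\alpha$. The total loss is $\beta\sum_t\mathbb EM_t\le48\,dT\log(24/\rho)/\rho$. ∎
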